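# Regularity of Optimal Transport Maps for Mixed Discrete–Continuous Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal transport (OT) map onto a distribution with a discrete label and a continuous parameter. Li, Han, Wang and Yang showed that this map is determined by one convex potential per label. They also asserted that the potentials are twice differentiable and strongly convex, which can fail under their assumptions. We prove that, for positive Hölder densities and every embedding of the labels, each branch of the map is a global diffeomorphism and no label region degenerates. For a Gaussian reference, one-hot labels and strongly log-concave conditionals, we obtain explicit Hessian bounds that do not depend on the label probabilities. If the conditionals are $L$-log-Lipschitz perturbations of a standard Gaussian, then with $K$ labels each branch has Lipschitz constant $O(1+\min\{L\sqrt K,\,L^2\sqrt{\log K}\})$ in every dimension. Both rates are attained. Without a common Gaussian part, the Hessian can be unbounded even for two Gaussian conditionals in the plane, and we determine its sharp rate of growth.

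## 1 Introduction

Many Bayesian models have a parameter $\theta=(\tau,\zeta)$ consisting of a label $\tau\in[K]$ and a vector $\zeta\in\mathbb R^p$. The posterior then has the form
$$\pi(\{k\}\times dz)=g_k(z)\,dz=e^{-W_k(z)}\,dz,\qquad k\in[K].$$
Li, Han, Wang and Yang [18] sample from $\pi$ by embedding the labels as distinct points $b_k\in\mathbb R^r$ and learning the OT map from a reference distribution $\mu$ on $\mathbb R^r\times\mathbb R^p$. By their main theorem, this map sends $(x,y)$ to
$$\tau=\arg\max_{k\in[K]}\{\kappa\langle x,b_k\rangle+\phi_k(y)\},\qquad \zeta=\nabla\phi_\tau(y),\tag{1}$$
where the $\phi_k$ are convex and $\kappa>0$ weights the discrete cost. Their training objective needs each $\nabla\phi_k$ to be differentiable and invertible. The theorem asserts this, along with strong convexity, whenever the conditionals are absolutely continuous. That assumption is insufficient (Remark 1).

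Existing regularity results do not fill the gap. Caffarelli's theory [2–5] and its extension to unbounded domains [10] require a target density on the ambient space, whereas $\pi$ lives on $K$ parallel subspaces. Potentials for disconnected targets are studied in [7, 16], with emphasis on the interfaces between components. Quantitative bounds begin with Caffarelli's contraction theorem [6] and its anisotropic versions [8, 13, 19]. Growth estimates appear in [9, 11]. Recently, Gwóźdź [14] proved a dimension-free Lipschitz bound $e^{(4+o(1))L^2}$ for $L$-log-Lipschitz perturbations of a Gaussian, and showed that $e^{L^2/2}$ is unavoidable. These upper bounds cannot be applied to $\nabla\phi_k$, because its source measure depends on all the unknown potentials.

This paper treats the potentials as a coupled system. First, we prove that every branch is a diffeomorphism of $\mathbb R^p$ for an arbitrary embedding, including ordinal embeddings in which some $b_k$ lie between others. Second, we extend the contraction theorem to one-hot labels, with bounds that are polynomial in the separation of the conditionals and independent of the label probabilities. Third, we show by examples that the rates are sharp.

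The paper is organized as follows. Section 2 gives the background. Section 3 states the results, Section 4 applies them to Bayesian models, and Section 5 discusses what remains open. The proofs are in Appendix A.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathrm{vol}$ for Lebesgue measure. The open ball of radius $t$ about $y$ is $B_t(y)$, and $B_t=B_t(0)$. The polar of a set $E$ is $E^\circ$. For a convex function $\phi$, the conjugate is $\phi^*$ and the subdifferential is $\partial\phi$. The standard normal distribution function is $\Phi$, and $w_k=\int g_k$.

## 2 Mixed Parameters and Optimal Transport Theory

In this section, we formulate the problem and recall the results used later.

### 2.1 The Monge problem with mixed parameters

Throughout, $\mu$ has a density $f$, and $\mu$ and $\pi$ have finite second moments. The problem is to minimize
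$$\text{(MPm)}\qquad \mathbb E\big[\kappa|X-b_\tau|^2+|Y-\zeta|^2\big]$$
over maps $(X,Y)\mapsto(\tau,\zeta)$ that push $\mu$ to $\pi$. Equivalently, one maximizes $\mathbb E[\langle X,\kappa b_\tau\rangle+\langle Y,\zeta\rangle]$. We therefore identify $\pi$ with the law of $(\kappa b_\tau,\zeta)$. By Brenier's theorem [1], the unique solution is $\nabla u$ for a convex function $u$. We fix the potentials in (1) as
$$\phi_k(y)=\inf_x\{u(x,y)-\kappa\langle x,b_k\rangle\}.\tag{2}$$
This normalization differs from that of [18] by a factor $\kappa$. The *cell* of label $k$ above $y$ and its mass are
$$C_k(y)=\{x:\kappa\langle x,b_j-b_k\rangle\le\phi_k(y)-\phi_j(y)\ \ \forall j\},\qquad F_k(y)=\int_{C_k(y)}f(x,y)\,dx.$$

**Remark 1 (Absolute continuity is not enough).** Let $\mu$ be standard Gaussian and $p=1$, and let all conditionals equal $\nu$. The OT map is then a product map, and each $\phi_k'$ is the increasing map from $\mathcal N(0,1)$ to $\nu$. If $\nu$ is uniform on $[-2,-1]\cup[1,2]$, then $\phi_k'$ jumps at $0$. If $\nu\propto e^{-z^4}$, then $|\phi_k'(y)|$ grows like $|y|^{1/2}$, so $\phi_k$ is not strongly convex.

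### 2.2 Review of regularity theory

**Lemma 1 (Interior regularity [3, 4]; see also [12]).** *Let $\phi$ be strictly convex on an open ball, with $\mathrm{vol}(\partial\phi(E))=\int_Eh$ for all Borel sets $E$. If $h$ and $1/h$ are bounded, then $\nabla\phi$ is locally Hölder continuous. If also $h\in C^{m,\gamma}_{\rm loc}$ with $m\ge0$ and $0<\gamma<1$, then $\phi\in C^{m+2,\gamma}_{\rm loc}$.*

**Lemma 2 (Anisotropic contraction [8, Theorem 5]).** *Let $e^{-V}$ be a probability density with finite second moment. Suppose $V\in C^2(\mathbb R^n)$ and $\nabla^2V\preceq M$ for a positive definite matrix $M$. Then the Brenier potential from $e^{-V}$ to $\mathcal N(0,I_n)$ has Hessian at most $M^{1/2}$.*

## 3 Optimal Transport with Mixed Parameters

We begin with qualitative regularity, and then turn to explicit bounds and their sharpness.

### 3.1 Regularity for arbitrary embeddings

**Theorem 1.** *Let $b_1,\dots,b_K$ be any distinct points, and let $0<\gamma<1$. Suppose each $g_k$ is positive and belongs to $C^{0,\gamma}_{\rm loc}(\mathbb R^p)$. Suppose $f$ is positive and continuous, and that for every ball $B\subset\mathbb R^p$,*
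$$\|f(x,\cdot)\|_{C^{0,\gamma}(B)}\le C_B(1+|x|)^{-r-1}.\tag{3}$$
*Then the OT map has the form (1), and the following hold for every $k$.*

**1.** *$F_k(y)>0$ for every $y\in\mathbb R^p$.*

**2.** *$\phi_k\in C^{2,\gamma}_{\rm loc}(\mathbb R^p)$, the map $\nabla\phi_k$ is a diffeomorphism of $\mathbb R^p$, and*
$$g_k(\nabla\phi_k)\det\nabla^2\phi_k=F_k.\tag{4}$$

**3.** *If $\mu=\mathcal N(0,I_{r+p})$, and $W_j\in C^2$ with $\nabla^2W_j\preceq\beta I$ for all $j$, then $\nabla^2\phi_k\succeq\beta^{-1/2}I$.*

Item 1 is automatic when $b_k$ is a vertex of the convex hull of the embedding. For any other label, generic convex potentials in (1) can give empty cells. The theorem shows that the optimal potentials never do. Hence the logarithms of the label probability and of the Jacobian in the objective of [18, Lemma 5] are finite at every $(k,y)$ for the optimal map.

The proof adapts Caffarelli's localization argument [2, 5], in the spirit of the doubling condition on ellipsoids in [15]. It then excludes degenerate cells by comparing potentials of different labels. Given items 1 and 2, item 3 is a short consequence of Lemma 2. Its constant is attained when all conditionals are $\mathcal N(0,\beta^{-1}I)$.

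### 3.2 Hessian bounds for one-hot embeddings

**Theorem 2.** *Let $K\ge2$, let $b_k$ be the $k$-th basis vector of $\mathbb R^K$, and let $\mu=\mathcal N(0,I_{K+p})$. Suppose $W_k\in C^3(\mathbb R^p)$ and $\nabla^2W_k\succeq\alpha I$ for all $k$, where $\alpha>0$. Set*
$$\sigma=\kappa\sqrt\alpha,\qquad A_1=\frac{\sqrt K}{\sigma},\qquad A_2=\frac{3\sqrt{\log(K+K/\sigma)}}{\sigma}.$$

**1.** *Suppose there is a symmetric matrix $Q$ with $|\nabla W_k(z)-Qz|\le L$ for all $k$ and $z$. Let $\rho=L/\sqrt\alpha$. Then for all $k$ and $y$, we have $|\nabla\phi_k(y)-Q^{-1/2}y|\le L/\alpha$ and*
$$\sqrt\alpha\,\|\nabla^2\phi_k(y)\|\le\min\Big\{\sqrt{1+A_1^2\rho^2},\ \ 1+\tfrac32A_2\rho^2\Big\}.\tag{5}$$

**2.** *In general, let $L=\max_k|\nabla W_k(0)|$ and $\rho(y)=(|y|^2+4p+L^2/\alpha)^{1/2}$. Then for all $k$ and $y$,*
$$\sqrt\alpha\,\|\nabla^2\phi_k(y)\|\le1+3A_2\,\rho(y)^2.\tag{6}$$
*If also $\nabla^2W_j\preceq\beta I$ for all $j$, then*
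$$\sqrt\alpha\,\|\nabla^2\phi_k(y)\|\le1+\big(4+\sqrt{\beta/\alpha}\big)A_1\,\rho(y).\tag{7}$$

None of these bounds involves the weights $w_k$, so they hold for arbitrarily rare labels. Bound (5) does not involve $p$. As $\kappa\to\infty$, all three tend to Caffarelli's sharp constant.

The difficulty is that the logarithm of a label's conditional probability is concave in $(\phi_1,\dots,\phi_K)$. This produces a term of the wrong sign in Caffarelli's maximum principle. We control it by adding a term that couples the labels to the linearized operator of [6, 17]. The factor $\sqrt{\log K}$ then comes from Bernstein's device of adding a squared gradient to the test function. For a single continuous target, related penalizations and displacement bounds appear in [14].

### 3.3 Sharpness of the bounds

In the next theorem, $\mu$ is standard Gaussian, $\kappa=1$, and $\Lambda=\sup_{k,y}\|\nabla^2\phi_k(y)\|$. The embedding is one-hot except in item 4.

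**Theorem 3.**

**1.** *For two equally likely labels with conditionals $\mathcal N(\pm m,1)$, we have $\Lambda/\sqrt{1+2m^2}\to1$ as $m\to\infty$.*

**2.** *Take one label with conditional $\mathcal N(0,1)$ and weight $w_0=\exp(-N^{1/3})$. Add $2N$ equally likely labels, $N$ with conditional $\mathcal N(m,1)$ and $N$ with $\mathcal N(-m,1)$. For all large $m$ and all $m^{20}\le N\le\exp(e^m)$,*
$$\Lambda\ge\tfrac1{16}\,m^2\sqrt{\log N}.$$

**3.** *For two equally likely labels with conditionals $\mathcal N(0,\mathrm{diag}(1,\frac12))$ and $\mathcal N(0,\mathrm{diag}(\frac12,1))$,*
$$0<\limsup_{|y|\to\infty}\frac{\|\nabla^2\phi_k(y)\|}{|y|}<\infty,\qquad k=1,2.$$

**4.** *Fix $m>0$ and embed five labels in $\mathbb R^2$. Give the origin the conditional $\mathcal N(0,1)$ and weight $w_0$. Give $(\pm1,0)$ the conditional $\mathcal N(m,1)$ and $(0,\pm1)$ the conditional $\mathcal N(-m,1)$, with equal weights. Then $\liminf_{w_0\to0}\Lambda\ge e^{m^2/2}$.*

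In items 1, 2 and 4 one can take $\alpha=Q=1$ and $L=m$. Thus the first bound in (5) is asymptotically exact for $K=2$, and the second is attained up to an absolute constant. Item 3 shows that strong log-concavity alone gives no global Lipschitz bound, and that the linear growth in (7) is optimal. Item 4 shows that no bound polynomial in $L$ and uniform in the weights holds for every embedding.

## 4 Applications in Bayesian Inference

We illustrate the results with a standard Gaussian reference and $\kappa=1$.

### 4.1 Mixtures of Gaussian distributions

Suppose $\zeta\mid\tau=k\sim\mathcal N(m_k,I_p)$ with $|m_k|\le L$ and one-hot labels. For any weights and any $p$,
$$I\preceq\nabla^2\phi_k\preceq\min\Big\{\sqrt{1+KL^2},\ 1+\tfrac92L^2\sqrt{\log 2K}\Big\}I.$$
By comparison, the OT map from $\mathcal N(0,1)$ to the unlabelled mixture $\frac12\mathcal N(L,1)+\frac12\mathcal N(-L,1)$ has derivative $e^{L^2/2}$ at the origin. Keeping the label replaces this map by two branches of slope at most $\sqrt{1+2L^2}$.

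### 4.2 Bayesian latent variable models

Consider the Gaussian mixture model with data $Z_1,\dots,Z_n\in\mathbb R^d$, unit noise variance, and $G$ cluster means $\zeta=(m_1,\dots,m_G)$ with a standard Gaussian prior. The label is the allocation $c\in[G]^n$, and
$$W_c(\zeta)=\tfrac12|\zeta|^2+\tfrac12\sum_i|Z_i-m_{c_i}|^2+\text{const}.$$
Theorem 1 applies to the concatenated embedding of [18, Section 4.2]. All $G^n$ branches are diffeomorphisms, and $\nabla^2\phi_c\succeq(n+1)^{-1/2}I$. If instead the whole allocation is encoded one-hot, (6) gives
$$\|\nabla^2\phi_c(y)\|\le1+9\sqrt{n\log G+\log2}\,\Big(|y|^2+4Gd+\big(\textstyle\sum_i|Z_i|\big)^2\Big).$$
For bounded data this is polynomial in $n$, although there are exponentially many labels.

## 5 Discussion

We have shown that the branches of the mixed OT map are diffeomorphisms for every embedding, and we have bounded their derivatives for one-hot labels. Theorem 3 shows that the embedding can change the Lipschitz constant from linear to exponential in the separation. We have not determined which behaviour occurs for ordinal embeddings. We also do not know whether $\beta$ can be removed from (7), and we make no claim of sharpness in $p$ for (6) and (7).

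## A Proofs

### A.1 Proof of Theorem 1

We first derive a weak form of (4). We then prove strict convexity, smoothness where $F_k>0$, positivity of $F_k$, and finally item 3. Replacing $b_k$ by $\kappa b_k$, we may assume $\kappa=1$.

**Part 1: The weak equation.** Since $\mu$ has full support, $u$ is finite everywhere. Let $\psi_k=u^*(b_k,\cdot)$. For almost every $z$, the point $(b_k,z)$ is a gradient of $u$. So the convex function $\psi_k$ is finite almost everywhere, and hence everywhere. By (2), $\phi_k$ is convex, $\phi_k^*=\psi_k$, and $-\psi_k(0)\le\phi_k\le u(0,\cdot)$. Thus $\phi_k$ and $\psi_k$ are finite and mutually conjugate. In particular, both grow superlinearly.

We have $u(x,y)\ge\langle x,b_k\rangle+\phi_k(y)$. If $\nabla u(x,y)=(b_k,z)$, then equality holds and $z\in\partial\phi_k(y)$. This happens for some $k$ at almost every point, so by continuity
$$u(x,y)=\max_k\{\langle x,b_k\rangle+\phi_k(y)\}.$$
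This recovers the representation (1) of [18]. Distinct cells overlap in null sets, so $\nabla\phi_k$ pushes $F_k\,dy$ to $g_k\,dz$. Since $\psi_k$ is differentiable almost everywhere, almost every $z$ lies in $\partial\phi_k(y)$ for exactly one $y$. Therefore
$$\int_{\partial\phi_k(E)}g_k=\int_EF_k\qquad\text{for all Borel sets }E.\tag{8}$$

We need two facts about the cells. First, $C_k(y)$ is nonempty, because a polyhedral convex function that is bounded below attains its infimum. Its point of least norm is the least-norm solution of the equations given by its active constraints. There are finitely many possible active sets, so
$$\mathrm{dist}(0,C_k(y))\le C\max_j|\phi_j(y)-\phi_k(y)|.\tag{9}$$
Second, for $y,y'$ in a fixed ball, the symmetric difference of $C_k(y)$ and $C_k(y')$ lies in $K-1$ slabs of width $O(|y-y'|)$. With (3), this gives $F_k\in C^{0,\gamma}_{\rm loc}$.

**Part 2: Strict convexity.** Suppose $\phi_k$ has a supporting affine function $\ell$ whose contact set $\Sigma=\{\phi_k=\ell\}$ has more than one point. By superlinearity, $\Sigma$ is compact. Choose a unit vector $e$ in whose direction $\Sigma$ has width $\omega>0$, and let $y_1$ maximize $\langle e,\cdot\rangle$ on $\Sigma$. For small $\varepsilon>0$, put
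$$\ell_\varepsilon(y)=\ell(y)+\varepsilon(\langle e,y-y_1\rangle+2\omega),\qquad S=\{\phi_k<\ell_\varepsilon\},\qquad d=\sup_{y\in S}\langle e,y-y_1\rangle.$$
The open sets $S$ contain $\Sigma$ and are uniformly bounded. As $\varepsilon\to0$ they accumulate only on $\Sigma$, so $0<d\to0$. We assume $d\le\omega$. Below, $c$ and $C$ are positive constants independent of $\varepsilon$.

Let $U(x,y)=u(x,y)-\langle x,b_k\rangle-\ell_\varepsilon(y)$ and $\widetilde S=\{U<0\}$. This convex set projects onto $S$ and contains $C_k(y)\times\{y\}$ for each $y\in S$. On it, $U\ge-3\varepsilon\omega$. We bound $\mu(\widetilde S)$ from both sides.

*Upper bound.* By (9), there is an $R$ independent of $\varepsilon$ such that each fibre $\widetilde S_y$, $y\in S$, contains a point $x_y\in B_{R-1}$. Convexity gives
$$\mathrm{vol}(\widetilde S_y\cap B_t(x_y))\le t^r\,\mathrm{vol}(\widetilde S_y\cap B_R),\qquad t\ge1.$$
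Summing over dyadic $t$ and using (3), we obtain $\mu(\widetilde S)\le C\,\mathrm{vol}(D)$, where $D=\widetilde S\cap(B_R\times\mathbb R^p)$. The set $D$ is convex, uniformly bounded, and still projects onto $S$.

Let $n=r+p$. By John's lemma, $X_0+E\subset D\subset X_0+nE$ for some point $X_0$ and some open ellipsoid $E$ centred at the origin. Since $f\ge c$ on $D$, we have $\mu(\widetilde S)\le C\mu(X_0+\frac12E)$. The oscillation of $U$ on $D$ is at most $3\varepsilon\omega$. Hence, almost everywhere on $X_0+\frac12E$,
$$\nabla u\in(b_k,\nabla\ell_\varepsilon)+6\varepsilon\omega E^\circ.$$
These gradients also lie in a fixed compact set, on which all the $g_j$ are bounded. Among parallel $p$-dimensional sections of an ellipsoid, the central one has the largest volume. Summing over the $K$ subspaces that carry $\pi$ gives
$$\mu(\widetilde S)\le C\varepsilon^p\,\mathrm{vol}(N),\qquad N=\{z:(0,z)\in\tfrac1{2n}E^\circ\}.\tag{10}$$

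*Lower bound.* For $z\in N$ and $y,y'\in S$, we have $\langle z,y-y'\rangle\le1$. In particular, $te\in N$ implies $t\le1/\omega$. Let $N'$ be the convex hull of $N$ and $e/d$. A linear map that takes $N$ to the unit ball takes $e/d$ to a point of norm at least $\omega/d$. Hence $\mathrm{vol}(N')\ge c\,\mathrm{vol}(N)/d$.

Every $z\in N'$ satisfies $\langle z,y-y_1\rangle\le1$ on $S$. So the function $\phi_k-\ell_\varepsilon-\varepsilon\omega\langle z,\cdot-y_1\rangle$ is at least $-\varepsilon\omega$ on the boundary of $S$. It equals $-2\varepsilon\omega$ at $y_1$, so it has a minimum in $S$. Thus $\nabla\ell_\varepsilon+\varepsilon\omega N'\subset\partial\phi_k(S)$. Since $g_k\ge c$ on $\partial\phi_k(S)$, equation (8) gives
$$c\,\varepsilon^p\,\mathrm{vol}(N)/d\le\int_SF_k\le\mu(\widetilde S).$$
This contradicts (10) as $\varepsilon\to0$. Hence every $\phi_k$ is strictly convex.

**Part 3: Smoothness where $F_k>0$.** On a ball compactly contained in $\{F_k>0\}$, (8) shows that $\mathrm{vol}(\partial\phi_k(E))$ is comparable to $\mathrm{vol}(E)$. By Lemma 1, $\nabla\phi_k$ is locally Hölder there. The Monge–Ampère density $F_k/g_k(\nabla\phi_k)$ is then locally Hölder, so $\phi_k\in C^2$. The density is therefore $C^{0,\gamma}_{\rm loc}$. Thus on $\{F_k>0\}$ we have $\phi_k\in C^{2,\gamma}_{\rm loc}$, equation (4) holds, and $\nabla^2\phi_k\succ0$.

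**Part 4: No cell degenerates.** Suppose $F_k(y_0)=0$, and let $J=\{j:F_j(y_0)>0\}$. The cells $C_j(y_0)$ with $j\in J$ are closed and cover almost all of $\mathbb R^r$, so they cover it. Hence
$$u(x,y_0)=\max_{j\in J}\{\langle x,b_j\rangle+\phi_j(y_0)\}.$$
Take $x_0\in C_k(y_0)$. Then $b_k$ is a subgradient of $u(\cdot,y_0)$ at $x_0$. It is therefore a convex combination $\sum_j\theta_jb_j$ over those $j\in J$ for which $x_0\in C_j(y_0)$. By (2),
$$\phi_k\ge\sum_j\theta_j\phi_j\quad\text{on }\mathbb R^p,\qquad\text{with equality at }y_0.$$
By Part 3, the right side is $C^2$ with positive definite Hessian near $y_0$. So for some $\xi$ and $c>0$, and all $y$ near $y_0$,
$$\phi_k(y)\ge\phi_k(y_0)+\langle\xi,y-y_0\rangle+c|y-y_0|^2.$$
It follows that $\partial\phi_k(B_t(y_0))\supset B_{ct}(\xi)$ for small $t$. By (8), $\int_{B_t(y_0)}F_k\ge c't^p$ with $c'>0$. This is impossible, because $F_k$ is continuous and vanishes at $y_0$.

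This proves item 1, so Part 3 applies on all of $\mathbb R^p$. The map $\nabla\phi_k$ is injective with invertible derivative, and it is onto because $\phi_k$ is superlinear. This proves item 2.

**Part 5: Strong convexity.** Convolve $\pi$ with $\mathcal N(0,\varepsilon^2I_r)$ in the first variable. The result has density
$$e^{-V_\varepsilon(b,z)}\propto\sum_j\exp\{-|b-b_j|^2/(2\varepsilon^2)-W_j(z)\}.$$
The Hessian of $-\log\sum_je^{-V_j}$ is an average of the $\nabla^2V_j$ minus a covariance matrix. Hence $\nabla^2V_\varepsilon\preceq\mathrm{diag}(\varepsilon^{-2}I_r,\beta I_p)$. Let $u_\varepsilon$ be the Brenier potential from $\mu$ to $e^{-V_\varepsilon}$. By Lemma 2 and conjugation, $u_\varepsilon-|y|^2/(2\sqrt\beta)$ is convex.

As $\varepsilon\to0$ the targets converge to $\pi$ in the $2$-Wasserstein distance, so $\nabla u_\varepsilon\to\nabla u$ in $\mu$-probability [20, Corollary 5.23]. Passing to a subsequence, we find that $\nabla u-(0,y/\sqrt\beta)$ is monotone on a set of full measure. On the open set where $k$ is the unique maximizer in (1), this field is continuous and equals $(b_k,\nabla\phi_k(y)-y/\sqrt\beta)$. By item 1, that set projects onto $\mathbb R^p$. Item 3 follows. ∎

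### A.2 A lemma on label probabilities

For $X\sim\mathcal N(0,I_K)$ and $t\in\mathbb R^K$, let
$$P_k(t)=\mathbb P(\sigma X_k+t_k\ge\sigma X_j+t_j\ \ \forall j),\qquad q_{kj}=-\partial_j\log P_k\ge0\quad(j\ne k).$$
Adding a constant to all the $t_j$ leaves $P_k$ unchanged. Hence
$$\sum_{j\neq k}q_{kj}(v_j-v_k)=-\langle\nabla\log P_k,v\rangle\qquad\text{for }v\in\mathbb R^K.$$

**Lemma 3.** *We have $\nabla^2\log P_k\succeq-\sigma^{-2}I$. If $|v_j-c|\le\rho$ for some $c$ and all $j$, then*
$$-\langle v,(\nabla^2\log P_k)v\rangle\le\min\Big\{A_1^2\rho^2,\ \ A_2\rho^2+A_2\sum_{j\ne k}q_{kj}(v_j-v_k)^2\Big\}.$$

*Proof.* A Gaussian change of variables gives
$$P_k(t)=e^{-|t|^2/(2\sigma^2)}\,\mathbb E\big[e^{\langle X,t\rangle/\sigma};\,X_k=\max_jX_j\big].$$
The expectation is log-convex in $t$, which proves the first claim. Replacing $v$ by $v-c(1,\dots,1)$ gives the bound $A_1^2\rho^2$.

For the other bound, write $P_k(t)=\int\Phi'(x)\prod_{j\ne k}\Phi(s_j)\,dx$ with $s_j=x+(t_k-t_j)/\sigma$. Let $\mathbb E_k$ denote expectation under the normalized integrand, and let $h=\Phi'/\Phi$. Then $q_{kj}=\sigma^{-1}\mathbb E_kh(s_j)$. Differentiating twice and dropping a variance term gives
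$$-\langle v,(\nabla^2\log P_k)v\rangle\le\sigma^{-2}\sum_{j\ne k}\mathbb E_k[-h'(s_j)]\,(v_j-v_k)^2.\tag{11}$$

We have $-h'=h\,(s+h)$. The function $s+h(s)$ is increasing, since its derivative is the variance of a truncated normal. Also $h(s)\le2\Phi'(s)<1$ for $s\ge0$. Hence $s+h(s)\le1+s_+$, and for every $a\ge0$,
$$-h'(s)\le(a+1)h(s)+2(s-a)_+\Phi'(s)\le(a+1)h(s)+\tfrac12e^{-a^2/2}.$$
Choose $a=\sqrt{2\log(K+K/\sigma)}>1$. Then $2\le a+1\le\sigma A_2$ and $e^{-a^2/2}\le\sigma/K$. In (11), the first term of this bound contributes at most $A_2\sum_{j\ne k}q_{kj}(v_j-v_k)^2$. The second contributes at most $2\rho^2/\sigma\le A_2\rho^2$. ∎

### A.3 Proof of Theorem 2

Multiplying the target by $\sqrt\alpha$ replaces $(\phi_k,\kappa,L,Q,\beta)$ by $(\sqrt\alpha\phi_k,\sigma,L/\sqrt\alpha,Q/\alpha,\beta/\alpha)$. So we may assume $\alpha=1$ and $\kappa=\sigma$. In both items, $|\nabla W_k(0)|\le L$, and therefore
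$$\langle\nabla W_k(z),z\rangle\ge|z|^2-L|z|.\tag{12}$$
Set $R^2=4p+L^2$ and $\rho(y)^2=|y|^2+R^2$.

**Part 1: The linearized system.** Write $\phi=(\phi_1,\dots,\phi_K)$, $z_k=\nabla\phi_k$ and $M_k=\nabla^2\phi_k$. By Theorem 1,
$$\log\det M_k=W_k(z_k)+\log P_k(\phi)-\tfrac12|y|^2-\tfrac p2\log2\pi.\tag{13}$$
Since $P_k$ is smooth and positive, two applications of Lemma 1 give $\phi_k\in C^4$. For a function $v=(v_k(y))$ on $[K]\times\mathbb R^p$, define
$$(\mathcal Lv)_k=\mathrm{tr}(M_k^{-1}\nabla^2v_k)-\langle\nabla W_k(z_k),\nabla v_k\rangle+\sum_{j\ne k}q_{kj}(\phi)\,(v_j-v_k).$$
At a global maximum of $v$ over $(k,y)$, we have $\mathcal Lv\le0$. All maxima below are taken over $(k,y)$, and we usually omit the index $k$. For vector-valued $v$, the operator acts on each coordinate, and
$$\mathcal L|v|^2\ge2\langle v,\mathcal Lv\rangle+\sum_{j\ne k}q_{kj}|v_j-v_k|^2.\tag{14}$$

By definition, $\mathcal Ly=-\nabla W(z)$. Differentiating (13) gives $\mathcal Lz=-y$. The function $H=\langle y,z\rangle$ therefore satisfies
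$$\mathcal LH=2p-|y|^2-\langle\nabla W(z),z\rangle\le\tfrac12R^2-|y|^2-\tfrac12|z|^2.\tag{15}$$
Moreover $H_k=\phi_k(y)+\psi_k(z_k)$, so superlinearity gives
$$H/(|y|+|z|)\to\infty\qquad\text{as }|y|\to\infty.\tag{16}$$

Fix a unit vector $e$ and let $\lambda_k=\partial_{ee}\phi_k>0$. Differentiate (13) twice in the direction $e$. Using $\mathrm{tr}((M^{-1}\partial_eM)^2)\ge0$ and $\langle Me,\nabla^2W\,Me\rangle\ge\lambda^2$, we obtain
$$\mathcal L\lambda\ge\lambda^2-1+\langle\partial_e\phi,(\nabla^2\log P_k)\,\partial_e\phi\rangle.\tag{17}$$

**Part 2: Growth of the gradients.** Fix $a\in\mathbb R^p$. By (16), $\langle a,z\rangle-H$ attains its maximum. At that point, (12) and the identity in (15) give
$$|y-a/2|^2+(|z|-L/2)^2\le2p+\tfrac14(|a|^2+L^2).$$
The maximum value $\langle a-y,z\rangle$ is thus at most
$$\tfrac12|a-y|^2+\tfrac12|z|^2\le|y-a/2|^2+(|z|-L/2)^2+\tfrac14(|a|^2+L^2)\le\tfrac12(|a|^2+R^2).$$
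So $\langle a,z\rangle-H\le\frac12(|a|^2+R^2)$ for all $a$, $k$ and $y$. Taking $a=z_k(y)$ yields
$$|z|^2\le2H+R^2,\qquad\text{that is,}\qquad|z_k(y)-y|\le\rho(y).\tag{18}$$
In particular, $H\ge-R^2/2$.

**Part 3: Behaviour of the Hessian at infinity.** We show that
$$\lambda-\varepsilon H\to-\infty\quad\text{as }|y|\to\infty,\qquad\text{for every }\varepsilon>0.\tag{19}$$
For $0<t\le1$, let $\Delta^\pm=\phi(\cdot\pm te)-\phi$. Concavity of $\log\det$, equation (13), strong convexity of $W_k$ and Lemma 3 give
$$\mathcal L\Delta^\pm\ge\tfrac12|\nabla\Delta_k^\pm|^2-\frac1{2\sigma^2}\sum_j(\Delta_j^\pm)^2\mp t\langle y,e\rangle-\tfrac12t^2.$$
By (18), $|\Delta_j^\pm|\le Ct(1+|y|)$, where $C$ does not depend on $t$. Put $\delta=(\Delta^++\Delta^-)/t^2$. By convexity, $0\le\delta\le(|\nabla\Delta^+|+|\nabla\Delta^-|)/t$. Therefore
$$\mathcal L\delta\ge\tfrac14\delta^2-C(1+|y|^2).$$
For fixed $t$, the function $\delta$ grows at most linearly. So for $0<\varepsilon\le1$, the function $\delta-\varepsilon H$ attains its maximum. At that point, (15) gives $\delta\le C(1+|y|)$ with $C$ independent of $t$. Hence
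$$\delta-\varepsilon H\le C_\varepsilon:=\sup_{k,y}\{C(1+|y|)-\varepsilon H\}<\infty.$$
Letting $t\to0$ gives $\lambda\le C_\varepsilon+\varepsilon H$. Since $\varepsilon$ is arbitrary, (19) follows.

**Part 4: Proof of item 1.** By (12), $\langle Qz,z\rangle\ge|z|^2-2L|z|$ for all $z$, so $Q\succeq I$. Let $v=z-Q^{-1/2}y$. Then
$$\mathcal Lv=Q^{1/2}v+Q^{-1/2}(\nabla W(z)-Qz),\qquad\text{so}\qquad\langle v,\mathcal Lv\rangle\ge|v|^2-L|v|.\tag{20}$$
By (16), $|v|-\varepsilon H$ attains its maximum. If $v\ne0$ there, let $\xi$ be the value of $v/|v|$ at that point. The function $\langle\xi,v\rangle-\varepsilon H$ is also maximal there, so (15) and (20) give $|v|\le L+\varepsilon R^2/2$ at that point. In either case, $|v|-\varepsilon H\le L+\varepsilon R^2$ everywhere. Letting $\varepsilon\to0$ gives $|v|\le L$.

Lemma 3 now applies to $\partial_e\phi$ with $\rho=L$ and $c=\langle e,Q^{-1/2}y\rangle$. By (19), $\lambda-\varepsilon H$ attains its maximum. There, (15) and (17) give $\lambda^2\le1+A_1^2L^2+\varepsilon R^2/2$. Using $H\ge-R^2/2$ and letting $\varepsilon\to0$, we obtain the first bound in (5).

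For the second bound, combine (14), (17), (20) and Lemma 3. The sum over labels in (14) absorbs the one in Lemma 3, leaving
$$\mathcal L(\lambda+A_2|v|^2)\ge\lambda^2-1-A_2L^2+2A_2(|v|^2-L|v|).$$
Since $\lambda^2-1\ge2(\lambda-1)$ and $|v|\le L$, the right side is at least $2(\lambda+A_2|v|^2-1-\frac32A_2L^2)$. At the maximum of $\lambda+A_2|v|^2-\varepsilon H$, we therefore have
$$\lambda+A_2|v|^2\le1+\tfrac32A_2L^2+\varepsilon R^2/4.$$
Letting $\varepsilon\to0$ as before proves (5).

**Part 5: Proof of item 2.** By (18), Lemma 3 applies to $\partial_e\phi$ with $\rho=\rho(y)$ and $c=\langle e,y\rangle$. Let $\Psi=\lambda+A_2(|z|^2-3H)$. By (18), $|z|^2-3H\le R^2-H\le\frac32R^2$, so (19) shows that $\Psi$ attains its maximum. By (14), (15), (17) and $2H\le|y|^2+|z|^2$,
$$\mathcal L\Psi\ge\lambda^2-1+A_2\Big(-\rho(y)^2-2H+3|y|^2+\tfrac32|z|^2-\tfrac32R^2\Big)\ge\lambda^2-1-\tfrac52A_2R^2.$$
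At the maximum, $\lambda\le1+\frac54A_2R^2$, and so $\max\Psi\le1+\frac{11}4A_2R^2$. Since $3H-|z|^2\le\frac94|y|^2$, this proves (6).

Now assume $\nabla^2W_j\preceq\beta I$ for all $j$. Item 3 of Theorem 1 and $|z_k(0)|\le R$ give $H\ge|y|^2/\sqrt\beta-R|y|$. At the maximum of $\lambda-\varepsilon H$, we have $\lambda^2\le1+A_1^2\rho(y)^2+\varepsilon R^2/2$, and so $\lambda\le1+A_1(R+|y|)+\varepsilon R^2/4$. Maximizing over $|y|$ gives
$$\max(\lambda-\varepsilon H)\le1+A_1R+\frac{\varepsilon R^2}4+\frac{\sqrt\beta\,(A_1+\varepsilon R)^2}{4\varepsilon}.$$
Given $y_0$, choose $\varepsilon=A_1/\rho(y_0)$. Then $\varepsilon R\le A_1$, so the right side is at most $1+(\frac54+\sqrt\beta)A_1\rho(y_0)$. By (18), $\varepsilon H(y_0)\le2A_1\rho(y_0)$. Adding these two estimates proves (7). ∎

### A.4 Proof of Theorem 3

By uniqueness, $u$ is invariant under every orthogonal map that preserves $\pi$. Let $p_k(y)$ be the Gaussian measure of $C_k(y)$. For conditionals $\mathcal N(m_k,1)$, equation (4) reads
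$$\phi_k''(y)=\frac{p_k(y)}{w_k}\exp\Big\{\frac{(\phi_k'(y)-m_k)^2-y^2}2\Big\}.\tag{21}$$
In items 1, 2 and 4, symmetry shows that the labels with mean $\pm m$ share a potential $\phi_\pm$, that $\phi_-(y)=\phi_+(-y)$, and that the potential $\phi_0$ of the centred label is even. In items 1 and 2, Theorems 1 and 2 give $\phi_k''\ge1$ and $|\phi_k'(y)-y|\le m$.

**Part 1: Two labels.** By (5), $\Lambda\le\sqrt{1+2m^2}$. Let $d=\phi_+-\phi_-$. Then $p_\pm=\Phi(\pm d/\sqrt2)$, $d(0)=0$ and $|d'|\le2m$. On $[0,y_1]$ with $y_1=m^{-1/2}$, we thus have $|d|\le2\sqrt m$. Since $-2\log\Phi(s)=(-s)_+^2+O(\log(2+|s|))$, equation (21) gives on this interval
$$|\phi_\pm'\mp m|=(\mp d)_+/\sqrt2+O(\sqrt{\log m}).$$
Hence $d'=2m+O(\sqrt m)$ and $d(y_1)=2\sqrt m+O(1)$. It follows that $|\phi_-'+m|$ is $O(\sqrt{\log m})$ at $0$ and $\sqrt{2m}+O(\sqrt{\log m})$ at $y_1$. By the mean value theorem, $\Lambda\ge\sqrt2\,m-O(\sqrt{m\log m})$.

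**Part 2: Many labels.** Let $a=\sqrt{\log N}$, and suppose that $\Lambda<m^2a/16$. Then $\Lambda\le e^m$ for large $m$. Equation (21) gives
$$w_0\le p_0(0)\le e^mw_0,\qquad p_0(y)\ge e^{-m^2}w_0\quad(0\le y\le1).\tag{22}$$
At $y=0$, the other $2N$ cells have equal mass, so
$$\phi_+''(0)=\frac{1-p_0(0)}{1-w_0}\,e^{(\phi_+'(0)-m)^2/2}.\tag{23}$$
The prefactor tends to $1$, so $\phi_+'(0)\ge m/2$ for large $m$. Let $t=\phi_0-\phi_+$, $t_0=t(0)$ and $y_1=8/(ma)\le1$. Then
$$t(y_1)\le t_0+\tfrac12\Lambda y_1^2-\tfrac12my_1\le t_0-2/a.$$
Define $G_n(s)=\int\Phi'(x)\Phi(x+s)^n\,dx$. Then $p_0(0)=G_{2N}(t_0)$. Ignoring the labels with mean $-m$ gives $p_0(y_1)\le G_N(t_0-2/a)$.

For $s\ge a\ge2$, comparison of the Gaussian densities gives $1-\Phi(s-1/a)\ge2(1-\Phi(s))$. Hence $\Phi(s-1/a)\le\Phi(s)^2$. For $s<a$ and large $N$, we have $\Phi(s-1/a)^N\le\Phi(a)^N\le e^{-N^{2/5}}$. Therefore
$$p_0(y_1)\le G_{2N}(t_0-1/a)+e^{-N^{2/5}}.\tag{24}$$

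The function $\Gamma=\log G_{2N}$ is increasing. It is concave, because convolution preserves log-concavity. We have $\Gamma(0)=-\log(2N+1)$, while (22) gives $-N^{1/3}\le\Gamma(t_0)\le m-N^{1/3}$. So $t_0<0$. From $G_{2N}(t_0)\le\Phi(t_0/\sqrt2)\le e^{-t_0^2/4}$, we get $|t_0|\le2N^{1/6}$. By concavity,
$$\Gamma'(t_0)\ge\frac{\Gamma(0)-\Gamma(t_0)}{|t_0|}\ge\frac{N^{1/6}}3,\qquad\Gamma(t_0-1/a)\le\Gamma(t_0)-\frac{N^{1/6}}{3a}.$$
Dividing (24) by $w_0$ and using (22), we obtain
$$e^{-m^2}\le\exp\{m-N^{1/6}/(3a)\}+\exp\{N^{1/3}-N^{2/5}\}.$$
Since $m^2\le N^{1/10}$, this is false for large $m$.

**Part 3: Unequal covariances.** Here $\alpha=1$ and $\beta=2$, and the upper bound follows from (7). The two potentials are exchanged by swapping coordinates. So if the lower bound fails, then $\|\nabla^2\phi_k(y)\|=o(|y|)$ for both $k$.

Let $V_1(z)=\frac12(z_1^2+2z_2^2)$ and $V_2(z)=\frac12(2z_1^2+z_2^2)$, where $z_1,z_2$ now denote coordinates. By (18) and $\nabla^2\phi_k\succeq2^{-1/2}I$, the size of $\nabla\phi_k(y)$ is comparable to $|y|$ at infinity, and $\log\det\nabla^2\phi_k=O(\log|y|)$. Equation (13) gives
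$$V_k(\nabla\phi_k(y))=\tfrac12|y|^2-\log p_k(y)+O(\log|y|).\tag{25}$$
Let $d=\phi_1-\phi_2$. The two probabilities are $\Phi(\pm d/\sqrt2)$, so (25) implies $d=O(|y|)$. Taylor's formula with a fixed step $T$ then gives $\limsup|\nabla d(y)|/|y|\le C/T$. As $T$ is arbitrary, $\nabla d=o(|y|)$. Since $\max_kp_k\in[\frac12,1]$, equation (25) yields
$$\min_kV_k(\nabla\phi_1(y))=\tfrac12|y|^2+o(|y|^2).$$

The inverse maps $\nabla\psi_k$ are $\sqrt2$-Lipschitz, so $\nabla\psi_1(z)-\nabla\psi_2(z)=o(|z|)$. Hence $\psi=\frac12(\psi_1+\psi_2)$ satisfies
$$|\nabla\psi(z)|=n(z)+o(|z|),\qquad n(z)=\big(|z|^2+\min\{z_1^2,z_2^2\}\big)^{1/2}.$$
The function $\psi$ is convex, superlinear and symmetric in its two coordinates. So for large $t$, the vector $\nabla\psi(t,t)$ is a positive multiple of $(1,1)$. Integrating along the diagonal gives $\psi(T,T)/T^2\to\sqrt6/2$.

Now integrate instead along the curve $Tc(t)$, where $c(t)=(t,t)+\varepsilon t(1-t)(1,-1)$ for $0\le t\le1$. We have $n(c)|c'|=\sqrt6\,t\,(1-\varepsilon(1-t)/3+O(\varepsilon^2))$. Therefore
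$$\lim_{T\to\infty}\frac{\psi(T,T)}{T^2}\le\int_0^1n(c)\,|c'|\,dt=\sqrt6\Big(\frac12-\frac\varepsilon{18}+O(\varepsilon^2)\Big).$$
For small $\varepsilon>0$, this is a contradiction.

**Part 4: The planar embedding.** Suppose $\Lambda\le\Lambda_0<e^{m^2/2}$ along a sequence $w_0\to0$. By (21), $p_0(0)\le\Lambda_0w_0\to0$. The cell $C_0(0)$ is the square $[-t_0,t_0]^2$ with $t_0=\phi_0(0)-\phi_+(0)$, so $t_0\to0$.

At $y=0$ the four outer cells have equal mass, so (23) holds. Since $\Lambda_0<e^{m^2/2}$, it gives $\phi_+'(0)\ge c$ for small $w_0$, with $c>0$ independent of $w_0$. The cell $C_0(y)$ is nonempty, so $\phi_0\ge\phi_+$. Hence
$$0\le\phi_0(y)-\phi_+(y)\le t_0+\tfrac12\Lambda_0y^2-cy\qquad(y\ge0).$$
Taking $y=c/\Lambda_0$ gives $t_0\ge c^2/(2\Lambda_0)$, which contradicts $t_0\to0$. ∎
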